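# Master stability of frequency clusters in networks with slow, balanced adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The master stability function of Berner, Vock, Schöll and Yanchuk decides when complete synchrony is stable in an adaptive network with constant in-degree. We extend this criterion from one cluster to any number of periodic clusters with different frequencies. We assume slow adaptation, a plasticity rule that averages to zero between clusters, and nonresonance and nondegeneracy conditions. The nodes may have any dimension, the in-degree must be constant only inside each cluster, and the links between clusters are arbitrary. We prove that the cluster state exists as an invariant torus. It is nonlinearly stable if and only if every cluster passes the master stability test and, for every pair of clusters, an explicit matrix has its spectrum in the right half-plane. The second condition does not follow from the first. We also treat globally coupled phase oscillators with a stability island and a phase lag close to $\pi/2$. For nonresonant in-phase clusters of at least two nodes, and apart from borderline cases, stability then requires each cluster to be less than half as large as the next larger one. Such $M$-cluster states can be stable only up to $2-2^{1-M}$ times the coupling at which complete synchrony is lost, and this factor is sharp.

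---

Oscillators on a network often split into groups that are synchronous internally but run at different frequencies. Such frequency clusters are typical of adaptive networks, whose coupling weights follow the states of the nodes [1–3]. In simulations, the links between the clusters almost vanish, and the clusters have markedly different sizes [3–5].

The standard tool for the stability of synchrony is the master stability function of Pecora and Carroll [6]. It has been extended to nondiagonalizable networks [7] and to cluster states of static networks [8,9]. Berner, Vock, Schöll and Yanchuk [1] carried it over to adaptive networks. Their theorem concerns complete synchronization on a network with constant row sum and diagonalizable Laplacian. They found that adaptation can turn the stable region into a bounded island, so that stronger coupling destroys synchrony, and they observed numerically that frequency clusters take its place. Later work treats link-dependent rules [10] and higher-order interactions [11], and gives sufficient conditions for heterogeneous steady states [12]. Lodi et al. [13] reduce the variational equation of exactly synchronized clusters in adaptive networks, and then compute its exponents numerically.

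Less has been proved about frequency clusters. References [4,5] construct them for globally coupled phase oscillators, explicitly for splay clusters and by asymptotic expansions for in-phase and antipodal ones. They also show that two splay clusters of equal size are unstable. Feketa, Schaum and Meurer [14] prove existence and a sufficient stability condition for Kuramoto networks whose intercluster plasticity has small amplitude. They require an equitable partition, in which all nodes of a cluster receive the same number of links from each other cluster. Thiele et al. [15] average the weight dynamics of two oscillators. For the related Kuramoto model with inertia, the stability of frequency clusters has been studied by numerical continuation [16].

In this Letter, we give a necessary and sufficient stability criterion for nonresonant, nondegenerate states of $M$ periodic clusters under slow, balanced adaptation. Neither the coupling nor the plasticity rule has to be weak, and the partition need not be equitable. The master stability function of Ref. [1] supplies one half of the criterion. The other half describes the links between clusters, which can destabilize the state even though their weights are small. We then use both halves to analyze the cluster states that follow the desynchronization transition of Ref. [1].

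We divide $N$ nodes into clusters $\mathcal C_1,\dots,\mathcal C_M$ of sizes $N_1,\dots,N_M$ and study

$$\dot x_i=f_k(x_i)-\sigma\sum_{j=1}^N a_{ij}\kappa_{ij}\,g(x_i,x_j),\qquad i\in\mathcal C_k,\tag{1}$$

$$\dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+h(x_i,x_j)\big).\tag{2}$$

Here $x_i\in\mathbb R^d$, and some components may be angles. The entries $a_{ij}$ are nonnegative, and there is one weight $\kappa_{ij}$ for each link, that is, for each $a_{ij}>0$. The functions $f_k,g,h$ are $C^\infty$, and the $f_k$ may coincide. We assume that $h(x,x)=h_0$ is constant, as it is for the rules $h(x_i-x_j)$ of Ref. [1].

Let $A_{kl}=(a_{ij})_{i\in\mathcal C_k,j\in\mathcal C_l}$, and let $D_{kl}$ be the diagonal matrix of its row sums. Only the blocks $A_{kk}$ are required to have constant row sums $r_k$. The Laplacians $L_k=r_k\mathbb I-A_{kk}$ need not be diagonalizable. An isolated synchronous cluster obeys

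$$\dot s=f_k(s)+\sigma r_kh_0\,g(s,s).\tag{3}$$

We suppose that (3) has a periodic solution $s_k(\Omega_kt)$, where $\Omega_k\ne0$ and $s_k$ has minimal period $2\pi$. The idealized cluster state is the torus

$$\mathcal T_0=\{x_i=s_k(\theta_k)\text{ for } i\in\mathcal C_k,\quad \kappa_{ij}=-h_0\text{ inside clusters},\quad \kappa_{ij}=0\text{ between clusters}\}.$$

For $M\ge2$ it is in general not invariant.

The master stability equation of Ref. [1] for cluster $k$ is

$$\dot\zeta=J_k(\Omega_kt,\mu)\,\zeta-\sigma g\,\kappa,\qquad \dot\kappa=-\epsilon(\kappa+\mu\,\mathrm D_1h\,\zeta),\tag{4}$$

where

$$J_k(\theta,\mu)=\mathrm Df_k+\sigma h_0\big[r_k\mathrm D_1g+(r_k-\mu)\mathrm D_2g\big]$$

and all arguments equal $s_k(\theta)$. The master stability function $\Lambda_k(\mu)$ is the largest real part of a Floquet exponent of (4). At $\mu=0$ we omit the zero exponent that belongs to the phase shift.

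We make the following assumptions.

**(H1) Balance.** For $k\ne l$ and all $x$ near the cycle $s_k$,
$$\int_0^{2\pi}h(x,s_l(\theta))\,d\theta=\int_0^{2\pi}h(s_l(\theta),x)\,d\theta=0.$$

**(H2) Nonresonance.** There are $c,\tau>0$ such that $|\nu\cdot\Omega|\ge c|\nu|^{-\tau}$ for all $\nu\in\mathbb Z^M\setminus\{0\}$ with at most three nonzero entries.

**(H3) Fast nondegeneracy.** Zero is a simple eigenvalue of each $L_k$. For every eigenvalue $\mu$ of $L_k$, the equation $\dot\zeta=J_k(\Omega_kt,\mu)\zeta$ has no multiplier on the unit circle, apart from a simple multiplier $1$ at $\mu=0$.

Almost every frequency vector satisfies (H2). Less is needed for phase oscillators, for which the $f_k$ are constants and $g,h$ depend only on the phase difference. There we require (H2) only for the nonzero vectors $\nu=m(e_k-e_l)+m'(e_k-e_n)$, where $e_k$ are the unit vectors. If $g$ and $h$ are trigonometric polynomials of degree at most $m_0\ge1$, we require it only for $|m|\le m_0$ and $|m'|\le2m_0$.

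For phase oscillators, (H1) says that $h$ has mean zero. It also holds for planar cycles with $s_k(\theta+\pi)=-s_k(\theta)$, such as van der Pol cycles, under the rule $h(x,y)=\sin(\arg x-\arg y+\beta)$.

The criterion involves the response of a cluster to a constant change of its weights. Define $R_k(\theta_k;\mu)$, for $\mu\neq0$, and $R_{kl}(\theta_k,\theta_l;\mu)$ as the periodic solutions of

$$\begin{aligned}\Omega_k\partial_{\theta_k}R_k&=J_k(\theta_k,\mu)R_k-\sigma g(s_k,s_k),\\ (\Omega_k\partial_{\theta_k}+\Omega_l\partial_{\theta_l})R_{kl}&=J_k(\theta_k,\mu)R_{kl}-\sigma\tilde g_{kl}.\end{aligned}\tag{5}$$

Here $\tilde g_{kl}$ is $g(s_k(\theta_k),s_l(\theta_l))$ minus its mean over $\theta_l$, and $R_{kl}$ is required to have mean zero over $\theta_l$. For phase oscillators, we always take solutions that depend only on phase differences. Writing $\langle\cdot\rangle$ for the mean over all phases, we obtain the scalar functions

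$$\begin{gathered}w_k(\mu)=1+\mu\langle \mathrm D_1h(s_k,s_k)R_k\rangle,\\ p_{kl}(\mu)=\langle \mathrm D_1h(s_k,s_l)R_{kl}\rangle,\qquad q_{kl}(\mu)=\langle \mathrm D_2h(s_l,s_k)R_{kl}\rangle.\end{gathered}\tag{6}$$

Like $\Lambda_k$, they depend on the network only through the degrees $r_k$. The remaining topology enters through the *pair matrices*

$$W_{kl}=\mathbb I+\begin{pmatrix}D_{kl}\,p_{kl}(L_k)&A_{kl}\,q_{lk}(L_l)\\ A_{lk}\,q_{kl}(L_k)&D_{lk}\,p_{lk}(L_l)\end{pmatrix},\qquad k<l.\tag{7}$$

Our last assumption excludes borderline cases.

**(H4) Slow nondegeneracy.** $\operatorname{Re}w_k(\mu)\ne0$ at every nonzero eigenvalue of $L_k$, and no $W_{kl}$ has an eigenvalue on the imaginary axis.

**Theorem 1.** *Assume (H1)–(H4). There are $\epsilon_0>0$ and neighborhoods $\mathcal U'\subset\mathcal U$ of $\mathcal T_0$ such that the following holds for $0<\epsilon<\epsilon_0$. The solutions of (1)–(2) that stay in $\mathcal U$ for all $t\in\mathbb R$ form a Lipschitz $M$-torus $\mathcal T_\epsilon$. It is $O(\epsilon)$-close to $\mathcal T_0$, and its phases obey $\dot\theta_k=\Omega_k+O(\epsilon)$. The torus is stable if and only if*

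*(i) $\Lambda_k(\mu)<0$ for every $k$ and every eigenvalue $\mu$ of $L_k$, and*

*(ii) all eigenvalues of every $W_{kl}$ have positive real part.*

*If (i) and (ii) hold, then $\mathcal T_\epsilon$ is exponentially stable and attracts all of $\mathcal U'$. Otherwise, Lebesgue almost every solution that starts in $\mathcal U$ leaves $\mathcal U$.*

All proofs are in the Supplemental Material. For $M=1$, conditions (H1), (H2) and (ii) hold trivially, $\mathcal T_\epsilon=\mathcal T_0$, and (i) is the criterion of Ref. [1].

The stable case is robust, uniformly in $\epsilon$. Add arbitrary terms bounded by a small $\eta$ to (1), and terms bounded by $\epsilon\eta$ to (2). Solutions starting in $\mathcal U'$ then still end up within $O(\epsilon+\eta)$ of $\mathcal T_0$, with frequencies $\Omega_k+O(\epsilon+\eta)$. This covers slightly unbalanced rules and slightly nonidentical nodes.

The criterion becomes explicit for the phase oscillators of Refs. [1,3–5],

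$$\dot\phi_i=\omega-\sigma\sum_{j=1}^Na_{ij}\kappa_{ij}\sin(\phi_i-\phi_j+\alpha),\qquad \dot\kappa_{ij}=-\epsilon\big(\kappa_{ij}+\sin(\phi_i-\phi_j+\beta)\big).\tag{8}$$

Here $\sigma>0$ and $\Omega_k=\omega+\sigma r_k\sin\alpha\sin\beta$, which we may take to be nonzero by using a rotating frame. If $\sin\alpha\sin\beta\neq0$, then (H2) says that the $r_k$ are distinct and that

$$\frac{|r_k-r_l|}{|r_k-r_n|}\notin\{1,2\}\qquad\text{for distinct }k,l,n.$$

We call such degrees *nonresonant*. For global coupling, $a_{ij}=1$, the degrees are the cluster sizes.

**Corollary 1.** *Consider (8) with global coupling, $\sin\alpha\sin\beta\ne0$, and nonresonant sizes $N_k\ge2$. Put $\varrho=-\sin\alpha\cos(\alpha+\beta)/\sin\beta$, and suppose that none of the inequalities below is an equality. For small $\epsilon$, the torus $\mathcal T_\epsilon$ is stable if and only if $\cos\alpha\sin\beta<0$, $\sin(\alpha+\beta)<0$, and, for all ordered pairs $k\ne l$,*

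$$(2N_k-N_l)(N_k-\varrho N_l)>0,\qquad (N_k-N_l)^2>\cot\alpha\cot\beta\,(N_k^2+N_l^2).\tag{9}$$

Thus no ratio of cluster sizes may lie between $1/2$ and $\varrho$. For example, take $\alpha=\pi/3$ and $\beta=-\pi/2$, so that $\varrho=3/4$. Every cluster is then stable in isolation. For small $\epsilon$, the two-cluster states with sizes $(5,2)$ and $(5,4)$ are stable, while the state with sizes $(5,3)$ is not.

We now turn to the stability island. It is present for $\beta\in(\pi/2,\pi)$ and $\alpha$ slightly below $\pi/2$. A real eigenvalue $\mu>0$ then has $\Lambda(\mu)<0$ exactly when

$$\mu<\mu_c=\frac{\epsilon}{\sigma\cos\alpha\sin\beta}.$$

To keep $\mu_c$ fixed as $\epsilon\to0$, we set $\cos\alpha=\gamma\epsilon$. After rescaling time, this is the limit $\alpha\to\pi/2$ at fixed $\mu_c$. Assumption (H3) fails in this limit, so a separate theorem is needed. At $\alpha=\pi/2$ the pair matrices are

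$$W^0_{kl}=\mathbb I+\frac1{2(r_k-r_l)}\begin{pmatrix}D_{kl}&-A_{kl}\\ A_{lk}&-D_{lk}\end{pmatrix}.\tag{10}$$

**Theorem 2.** *In (8), fix $\sigma,\gamma>0$ and $\beta\in(\pi/2,\pi)$, and let $\alpha=\arccos(\gamma\epsilon)$. Suppose that every $A_{kl}$ has constant row sum, that every $A_{kk}$ is symmetric and connected, and that the $r_k$ are nonresonant. Suppose also that $\mu_c$ is not an eigenvalue of any $L_k$, and that no $W_{kl}^0$ has an eigenvalue on the imaginary axis.*

*For small $\epsilon$ there is an invariant $M$-torus $\mathcal T_\epsilon$, $O(\epsilon)$-close to $\mathcal T_0$, on which every cluster is exactly in phase. It is exponentially stable if all eigenvalues of all $L_k$ are smaller than $\mu_c$ and all eigenvalues of all $W^0_{kl}$ have positive real part. Otherwise it is unstable.*

For global coupling, complete synchrony is lost at $\sigma_c=\epsilon/(N\cos\alpha\sin\beta)$. Theorem 2 determines which nonresonant in-phase cluster states can replace it.

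**Corollary 2.** *In the setting of Theorem 2, let the coupling be global and let $M\ge2$. Let the sizes $N_1>\dots>N_M\ge2$ be nonresonant, with no ratio equal to $2$ and with $\sigma N_1\neq\sigma_cN$. For small $\epsilon$, the torus $\mathcal T_\epsilon$ is stable if and only if*

$$\frac{N_1}{N}<\frac{\sigma_c}{\sigma}\qquad\text{and}\qquad N_{k+1}<\frac{N_k}{2}\quad(k=1,\dots,M-1).\tag{11}$$

*In particular, stability requires*

$$\sigma<(2-2^{1-M})\,\sigma_c.\tag{12}$$

*Conversely, fix $\beta$, $\gamma$ and a ratio $\sigma/\sigma_c$ satisfying (12). Then stable $M$-cluster tori exist for all large $N$ and all $\epsilon$ below a bound that does not depend on $N$.*

The two conditions in (11) compete. The island limits the size of the largest cluster, while the pair condition forces that cluster to contain more than half of the nodes. The resulting thresholds $\frac32\sigma_c,\frac74\sigma_c,\frac{15}8\sigma_c,\dots$ for two, three, four and more clusters accumulate at $2\sigma_c$. On the stable tori, the cluster parameter $R_C=\sum_k(N_k/N)^2$ used in Ref. [1] satisfies $1/3<R_C<\sigma_c/\sigma$.

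The globally coupled simulation in Ref. [1] has $N=200$, $\epsilon=0.01$, $\alpha=0.49\pi$ and $\beta=0.88\pi$, so that $\sigma_c\approx0.0043$. It shows a hierarchical three-cluster state at $\sigma\approx1.4\sigma_c$ and a chimera-like state at $\sigma\approx5.8\sigma_c$. This is consistent with (12), although we have not shown that these parameter values lie within the range of our asymptotic result.

In summary, under slow, balanced adaptation the stability of nonresonant, nondegenerate periodic frequency clusters is decided by single clusters and pairs of clusters. For globally coupled phase oscillators in the island regime, the pair condition yields a geometric hierarchy of cluster sizes and a sharp sequence of coupling thresholds. Our results concern states near $\mathcal T_0$, whose clusters are nearly in phase and weakly linked. They do not cover chaotic or splay clusters, fast adaptation, or the resonant case of the criterion. Nor does the criterion apply to unbalanced rules, such as the Gaussian rule used for FitzHugh–Nagumo neurons in Ref. [1].

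---

# Supplemental Material on: Master stability of frequency clusters in networks with slow, balanced adaptation

## I. Derivation of the stability criterion for frequency clusters in adaptive networks

In this section, we prove Theorem 1. We bring the system into an averaged normal form, compute the spectrum of that form, and then construct the torus. Averaging and the integral equation method for invariant tori are classical [17], and we include the estimates that we need. The passage from weights to their row sums comes from Ref. [1]. The use of triangular rather than diagonal form follows Ref. [7].

**Preliminaries.** Write $\partial=\Omega\cdot\partial_\theta$. If $\varphi(\theta)$ is smooth and its harmonics are covered by (H2), let $\widehat\varphi$ be the mean-zero solution of
$$\partial\widehat\varphi=\varphi-\langle\varphi\rangle.$$
It is obtained by dividing the Fourier coefficients by $\mathrm i\nu\cdot\Omega$. By (H2) it is smooth, and it has no new harmonics.

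Freeze the weights at their values on $\mathcal T_0$. Cluster $k$ then has the periodic orbit $S_k=\mathbf 1\otimes s_k$, with linearization
$$\mathcal J_k(\theta_k)=\mathbb I\otimes J_k(\theta_k,0)-\sigma h_0L_k\otimes \mathrm D_2g(s_k,s_k).$$
Putting $L_k$ into triangular form shows that its multipliers are those of the $J_k(\cdot,\mu)$, where $\mu$ runs through the eigenvalues of $L_k$. By (H3), the orbit is hyperbolic.

By the real form of Floquet's theorem, $S_k'$ can be completed to a basis by the columns of a smooth real $4\pi$-periodic matrix $E_k(\theta_k)$ in which the normal linearization is constant. Collecting all clusters in $S(\theta)$, $E(\theta)$ and $\mathcal J(\theta)$, we have

$$\partial\,\mathrm DS=\mathcal J\,\mathrm DS,\qquad \partial E=\mathcal JE-EJ_*.\tag{S1}$$

The matrix $J_*$ is constant and block diagonal over the clusters, and it has no eigenvalue on the imaginary axis. We work on the finite cover $\theta\in(\mathbb R/4\pi\mathbb Z)^M$. This halves the harmonics and does not affect (H2). For phase oscillators, we take $E$ constant and no cover is needed.

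The functions in (5) are well defined. For $\mu$ near a nonzero eigenvalue of $L_k$, the homogeneous equation has an exponential dichotomy. The periodic solutions therefore exist, are unique, and are holomorphic in $\mu$. The $\theta_l$-mean of $R_{kl}$ solves the homogeneous equation, so it vanishes. At $\mu=0$, a Floquet frame splits the equation for $R_{kl}$ into a hyperbolic part and a scalar equation $\partial\varphi=\varphi_0$, where $\varphi_0$ has zero $\theta_l$-mean. By (H2), there is exactly one solution with zero $\theta_l$-mean.

Since zero is a simple eigenvalue of $L_k$, the matrix functions $R_{kl}(L_k)$, $p_{kl}(L_k)$ and $q_{kl}(L_k)$ are defined. For $y\in\mathbb R^{N_k}$, the function $X=R_{kl}(L_k)y$ is the unique solution with zero $\theta_l$-mean of

$$\partial X=\mathcal J_kX-\sigma\,y\otimes\tilde g_{kl}.\tag{S2}$$

**Coordinates.** On links inside clusters, put $z_{ij}=\kappa_{ij}+h_0$ and $\mathbf h_{ij}(x)=h(x_i,x_j)-h_0$. On all other links, put $z_{ij}=\kappa_{ij}$ and $\mathbf h_{ij}(x)=h(x_i,x_j)$. Then $\dot z=-\epsilon(z+\mathbf h(x))$.

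Let $K(\theta)=\mathrm D\mathbf h(S(\theta))$. Define $G(\theta)$ by
$$(Gz)_i=-\sigma\sum_ja_{ij}z_{ij}\,g(x_i,x_j)\big|_{x=S(\theta)},$$
and define $B(\theta)$ and $F(\theta)$ by the decomposition $G=\mathrm DS\,B+EF$. Substituting $x=S(\theta)+E(\theta)u$ into (1) and using (S1) gives
$$\big(\mathrm DS+\mathrm D_\theta(Eu)\big)(\dot\theta-\Omega)+E(\dot u-J_*u)=Gz+O_2.$$
Here and below, $O_2$ denotes a smooth function of the phases and of $(u,z,\epsilon)$ that vanishes to second order at $(u,z,\epsilon)=0$. Hence

$$\begin{aligned}\dot\theta&=\Omega+Bz+O_2,\\ \dot u&=J_*u+Fz+O_2,\\ \dot z&=-\epsilon\big(\mathbf h(S)+z+KEu+O_2\big).\end{aligned}\tag{S3}$$

**Averaging.** By (H1), $\langle\mathbf h(S)\rangle=0$. Put $H=\widehat{\mathbf h(S)}$. Let $U$ and $U_0$ be the periodic solutions of
$$\partial U=J_*U+F,\qquad \partial U_0=J_*U_0-FH.$$
They exist and are smooth because $(\mathrm i\nu\cdot\Omega-J_*)^{-1}$ is bounded uniformly in $\nu$. Substitute
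$$z=z_1-\epsilon H,\qquad u=u_1+Uz_1+\epsilon U_0.$$
The term $\mathbf h(S)$ cancels, and we obtain

$$\begin{aligned}\dot\theta&=\Omega+Bz_1-\epsilon BH+O_2,\\ \dot u_1&=J_*u_1+O_2,\\ \dot z_1&=-\epsilon\big(Qz_1+\epsilon Q_0+KEu_1+O_2\big),\end{aligned}\tag{S4}$$

with
$$Q=\mathbb I-\mathrm DH\,B+KEU,\qquad Q_0=-(\mathbb I-\mathrm DH\,B)H+KEU_0.$$
In the equation for $u_1$ we used that $\dot z_1=O_2$.

We check that (H2) covers the harmonics of these functions. Consider a link into cluster $k$ from cluster $n$. Its columns in $B$, $F$ and $U$ are supported on cluster $k$ and depend only on $(\theta_k,\theta_n)$. The cluster-$k$ components of $BH$, $FH$ and $U_0$ are therefore sums over $n$ of functions of $(\theta_k,\theta_n)$. For a link between clusters $k$ and $l$, the rows of $K$ and $\mathrm DH$ are supported on these two clusters and depend only on $(\theta_k,\theta_l)$.

Every entry of $B$, $BH$, $Q$ and $Q_0$ is thus a sum of functions of at most three phases. For phase oscillators, the harmonics have the form $m(e_k-e_l)+m'(e_k-e_n)$. In the polynomial case they satisfy $|m|\le m_0$ and $|m'|\le2m_0$.

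We show below that $\bar Q=\langle Q\rangle$ is invertible. We may therefore set
$$\vartheta=\theta-\widehat Bz_1+\epsilon\,\widehat{BH},\qquad z_2=z_1+\epsilon\big(\widehat Qz_1+\epsilon\widehat{Q_0}\big)+\epsilon\,\bar Q^{-1}\langle Q_0\rangle.$$
For small $\epsilon$, these are coordinates on a neighborhood of $\mathcal T_0$ that does not depend on $\epsilon$. They give the normal form

$$\begin{aligned}\dot\vartheta&=\Omega+\epsilon\Omega'+\langle B\rangle z_2+O_2,\\ \dot u_1&=J_*u_1+O_2,\\ \dot z_2&=-\epsilon\big(\bar Qz_2+(KE)(\vartheta)\,u_1+O_2\big),\end{aligned}\tag{S5}$$

where $\Omega'$ is a constant vector.

**The spectrum of $\bar Q$.** We have $\langle \mathrm DH\rangle=0$ and $\partial\,\mathrm DH=K\,\mathrm DS$. Integration by parts therefore gives $\langle \mathrm DH\,B\rangle=-\langle K\,\mathrm DS\,\widehat B\rangle$. Put $X=EU+\mathrm DS\,\widehat B$. Together with (S1), this yields

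$$\bar Q=\mathbb I+\langle KX\rangle,\qquad \partial X=\mathcal JX+G-\mathrm DS\,\langle B\rangle.\tag{S6}$$

The column of $X$ for a link into cluster $k$ from cluster $n$ is again supported on cluster $k$ and depends only on $(\theta_k,\theta_n)$.

Take a link $(i,j)$ with $i\in\mathcal C_k$, $j\in\mathcal C_l$ and $k\neq l$. Then

$$(\bar Qz)_{ij}=z_{ij}+\big\langle \mathrm D_1h(s_k,s_l)(Xz)_i\big\rangle+\big\langle \mathrm D_2h(s_k,s_l)(Xz)_j\big\rangle.\tag{S7}$$

Differentiating (H1) shows that $\mathrm D_1h(s_k,s_l)$ has zero $\theta_l$-mean and that $\mathrm D_2h(s_k,s_l)$ has zero $\theta_k$-mean. So only links between $\mathcal C_k$ and $\mathcal C_l$ contribute to (S7). The row of $\bar Q$ for a link inside $\mathcal C_k$ involves only links into $\mathcal C_k$. Hence $\bar Q$ is block triangular, with one diagonal block for each pair of clusters and one for each cluster.

Introduce the row sums $y^{kl}_i=\sum_{j\in\mathcal C_l}a_{ij}z_{ij}$ for $i\in\mathcal C_k$. Let $z$ be supported on the links between $\mathcal C_k$ and $\mathcal C_l$. By (S6), the cluster-$k$ component of $Xz$, minus its $\theta_l$-mean, solves (S2) with $y=y^{kl}$. The subtracted mean does not contribute to (S7). The same holds with $k$ and $l$ exchanged, so
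$$(\bar Qz)_{ij}=z_{ij}+\big[p_{kl}(L_k)y^{kl}\big]_i+\big[q_{lk}(L_l)y^{lk}\big]_j.$$
The pair block thus has the form $\mathbb I+P\Sigma$, where $\Sigma z=(y^{kl},y^{lk})$. Taking row sums gives $\mathbb I+\Sigma P=W_{kl}$. The products $P\Sigma$ and $\Sigma P$ have the same nonzero eigenvalues. Apart from the eigenvalue $1$, the pair block therefore has the spectrum of $W_{kl}$.

Now let $z$ be supported inside $\mathcal C_k$, and let $y=y^{kk}$. Since $h(x,x)$ is constant, $\mathrm D_2h=-\mathrm D_1h$ on the diagonal, and
$$(\bar Qz)_{ij}=z_{ij}+\big\langle \mathrm D_1h(s_k,s_k)\big((Xz)_i-(Xz)_j\big)\big\rangle.$$
Again $Xz$ depends on $z$ only through $y$. The matrix $L_k\otimes\mathbb I$ commutes with $\mathcal J_k$ and annihilates $S_k'$. By (S6), $Z=(L_k\otimes\mathbb I)Xz$ therefore solves
$$\partial Z=\mathcal J_kZ-\sigma(L_ky)\otimes g(s_k,s_k).$$
It takes values in $(\operatorname{range}L_k)\otimes\mathbb R^d$, where $L_k$ has only nonzero eigenvalues. Hence $Z=R_k(L_k)L_ky$. Taking row sums as before gives $\mathbb I+\Sigma P=w_k(L_k)$, with $w_k(0)=1$.

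Apart from the eigenvalue $1$, the spectrum of $\bar Q$ thus consists of the eigenvalues of the $W_{kl}$ and the numbers $w_k(\mu)$. By (H4), $\bar Q$ is invertible and
$$\mathcal A=\operatorname{diag}(J_*,-\bar Q)$$
has no eigenvalue on the imaginary axis.

**Relation to the master stability function.** At $\mu=0$, system (4) is triangular. Its exponents are $-\epsilon$ and those of $J_k(\cdot,0)$. At a nonzero eigenvalue $\mu$, the substitution $\zeta=\zeta_1+R_k\kappa$ gives
$$\dot\zeta_1=J_k\zeta_1-R_k\dot\kappa,\qquad \dot\kappa=-\epsilon\big[(1+\mu\,\mathrm D_1h\,R_k)\kappa+\mu\,\mathrm D_1h\,\zeta_1\big].$$
At $\epsilon=0$ this system is block diagonal, and by (H3) its multiplier $1$ is simple. By first-order perturbation theory, that multiplier moves to
$$1-\frac{2\pi\epsilon}{|\Omega_k|}\,w_k(\mu)+O(\epsilon^2).$$
The other multipliers stay close to those of $J_k(\cdot,\mu)$.

For small $\epsilon$, condition (i) therefore holds exactly when $J_*$ is stable and all $\operatorname{Re}w_k(\mu)$ are positive. So (i) and (ii) together hold exactly when $\mathcal A$ is stable, meaning that all its eigenvalues have negative real part.

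**The invariant torus.** With $v=(u_1,z_2)$ and $I_\epsilon=\operatorname{diag}(\mathbb I,\epsilon\mathbb I)$, write (S5) as
$$\dot\vartheta=\Theta(\vartheta,v,\epsilon),\qquad \dot v=I_\epsilon\big(\mathcal Av+\mathcal N(\vartheta,v,\epsilon)\big).$$
Constants denoted by $C$ are independent of $\epsilon$.

Choose $\lambda>0$ such that every eigenvalue of $\mathcal A$ has real part of modulus greater than $2\lambda$. Let $\Gamma(t)$ be the Green function for bounded solutions of $\dot v=I_\epsilon\mathcal Av$. Its two blocks are bounded by $Ce^{-2\lambda|t|}$ and $Ce^{-2\lambda\epsilon|t|}$. Hence

$$\int_{\mathbb R}\|\Gamma(t)I_\epsilon\|\,e^{\lambda\epsilon|t|}\,dt\le C_0\qquad(0<\epsilon\le1).\tag{S8}$$

Rescale $u_1$ by a constant so that $\|KE\|\le1/(8C_0)$. This does not change $\mathcal A$. Then there is $\delta>0$ such that, for $|v|\le\delta$ and $\epsilon\le\delta$,

$$\|\partial_v\mathcal N\|\le\frac1{4C_0},\qquad|\mathcal N|\le\frac{|v|+3C_1\epsilon^2}{4C_0}\tag{S9}$$

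with a constant $C_1>0$. A solution that stays in $|v|\le\delta$ for all $t\in\mathbb R$ satisfies

$$v(t)=\int_{\mathbb R}\Gamma(t-t')\,I_\epsilon\,\mathcal N(\vartheta(t'),v(t'),\epsilon)\,dt'.\tag{S10}$$

By (S8) and (S9), it has $\sup|v|\le C_1\epsilon^2$.

A solution that stays in $|v|\le\delta$ for $t\ge0$ satisfies the half-line version of (S10). There the integral runs over $t'\ge0$, and a decaying term determined by the stable component of $v(0)$ is added. Such a solution has $\limsup_{t\to\infty}|v|\le C_1\epsilon^2$. It therefore eventually stays in
$$\mathcal D=\{|v|\le2C_1\epsilon^2\}.$$
On $\mathcal D$, the normal form (S5) gives

$$\|\partial_\vartheta\Theta\|+\|\partial_\vartheta\mathcal N\|\le C\epsilon^2,\qquad\|\partial_v\Theta\|\le C.\tag{S11}$$

Fix $\vartheta_0$. The continuous functions $v$ on $\mathbb R$ with $|v|\le2C_1\epsilon^2$ form a complete metric space under the norm
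$$\|v\|_*=\sup_te^{-\lambda\epsilon|t|}|v(t)|.$$
Given $v$, solve $\dot\vartheta=\Theta$ with $\vartheta(0)=\vartheta_0$, and let $\mathcal Fv$ be the right-hand side of (S10). By (S8) and (S9), $\mathcal F$ maps the space into itself.

For two data $(\vartheta_0,v)$ and $(\vartheta_0',v')$ and small $\epsilon$, Gronwall's inequality and (S11) give
$$\|\vartheta-\vartheta'\|_*\le|\vartheta_0-\vartheta_0'|+\frac C\epsilon\|v-v'\|_*.$$
It follows that

$$\|\mathcal Fv-\mathcal Fv'\|_*\le\big(\tfrac14+C\epsilon\big)\|v-v'\|_*+C\epsilon^2|\vartheta_0-\vartheta_0'|.\tag{S12}$$

Thus $\mathcal F$ is a contraction. For each $\vartheta_0$, exactly one solution stays in $|v|\le\delta$ for all time. These solutions form an invariant graph $v=\Psi(\vartheta)$, where $\Psi$ and its Lipschitz constant are $O(\epsilon^2)$.

On this graph, $\theta-\vartheta$ and its Lipschitz constant are $O(\epsilon)$. So it is also a Lipschitz graph over $\theta$, with $(u,z)=O(\epsilon)$ and $\dot\theta=\Omega+O(\epsilon)$. Choose a fixed neighborhood $\mathcal U$ of $\mathcal T_0$ whose lift to the cover lies in $|v|\le\delta$ for all small $\epsilon$. The graph is the maximal invariant set of this lift. It is therefore invariant under the deck transformations and descends to the torus $\mathcal T_\epsilon$.

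**Stability.** Suppose that $\mathcal A$ is stable. As long as $|v|\le\delta$, variation of constants and (S9) give

$$|v(t)|\le C|v(0)|+C_1\epsilon^2.\tag{S13}$$

Solutions starting in a small fixed neighborhood $\mathcal U'$ therefore stay in $\mathcal U$, and eventually in $\mathcal D$.

Take a solution that lies in $\mathcal D$ on $[0,T]$, and put $\rho(t)=|v(t)-\Psi(\vartheta(t))|$. Compare it with the solution $(\vartheta',v')$ on the torus that has $\vartheta'(T)=\vartheta(T)$. Let
$$m=\max_{0\le t\le T}e^{\lambda\epsilon t}|v(t)-v'(t)|.$$
Gronwall's inequality, applied backward from $T$, gives $|\vartheta(t)-\vartheta'(t)|\le(C/\epsilon)\,m\,e^{-\lambda\epsilon t}$. In particular, $|v(0)-v'(0)|\le\rho(0)+C\epsilon m$. Variation of constants then yields
$$m\le C\rho(0)+\big(\tfrac14+C\epsilon\big)m.$$
Since $\rho(T)=|v(T)-v'(T)|$, we conclude that
$$\rho(T)\le Ce^{-\lambda\epsilon T}\rho(0).$$
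This estimate also keeps solutions with sufficiently small $\rho(0)$ inside $\mathcal D$. Hence $\mathcal T_\epsilon$ is exponentially stable and attracts $\mathcal U'$.

For the robustness statement in the main text, note that $\partial z_2/\partial x=O(\epsilon)$. Perturbations of size $\eta$ in (1) and $\epsilon\eta$ in (2) therefore change $\mathcal N$ by $O(\eta)$. The estimate (S13) and the bound on $\limsup|v|$ then hold with $\epsilon^2$ replaced by $C(\epsilon^2+\eta)$.

**Instability.** Suppose that $\mathcal A$ has an eigenvalue with positive real part. Take two solutions that stay in $\mathcal D$ for $t\ge0$, with the same $\vartheta(0)$ and the same stable component of $v(0)$. By the half-line version of (S12), they coincide.

The initial points of solutions that stay in $\mathcal D$ thus form a closed set that meets each unstable fiber at most once. By Fubini's theorem, this set has measure zero. Every solution that stays in $\mathcal U$ lies in this set at some integer time, and the flow maps are diffeomorphisms. Hence almost every solution leaves $\mathcal U$, and $\mathcal T_\epsilon$ is unstable. ∎

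## II. Stability criterion for adaptive phase oscillator networks

In this section, we compute the functions (6) for system (8) and prove Corollary 1. Put $\theta_{kl}=\theta_k-\theta_l$, $d_{kl}=r_k-r_l$ and $\Delta_{kl}=\sigma d_{kl}\sin\alpha\sin\beta$. The matrix $J_k$ is the scalar $J=\sigma\mu\cos\alpha\sin\beta$, and (5) has the solutions
$$R_k=\frac{\sigma\sin\alpha}{J},\qquad R_{kl}=\sigma\,\frac{J\sin(\theta_{kl}+\alpha)+\Delta_{kl}\cos(\theta_{kl}+\alpha)}{\Delta_{kl}^2+J^2}.$$
We have $p_{kl}=\langle\cos(\theta_{kl}+\beta)R_{kl}\rangle$ and $q_{kl}=-\langle\cos(\theta_{kl}-\beta)R_{kl}\rangle$. With $c_\alpha=\cot\alpha$ and $c_\beta=\cot\beta$, this gives

$$\begin{gathered}w_k=\frac{\sin(\alpha+\beta)}{\cos\alpha\sin\beta},\qquad p_{kl}(\mu)=\frac{(1+c_\alpha c_\beta)d_{kl}+c_\alpha(c_\beta-c_\alpha)\mu}{2(d_{kl}^2+c_\alpha^2\mu^2)},\\ q_{kl}(\mu)=\frac{(1-c_\alpha c_\beta)d_{kl}-c_\alpha(c_\alpha+c_\beta)\mu}{2(d_{kl}^2+c_\alpha^2\mu^2)}.\end{gathered}\tag{S14}$$

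At $\alpha=\pi/2$ we get $p_{kl}=q_{kl}=1/(2d_{kl})$, which is (10).

For global coupling, the only nonzero eigenvalue of $L_k$ is $N_k$. Condition (i) becomes $J<0$ and $w_k>0$. These are the first two inequalities of Corollary 1.

The matrix $W_{kl}$ leaves three subspaces invariant: the zero-sum vectors on $\mathcal C_k$, the zero-sum vectors on $\mathcal C_l$, and the vectors that are constant on each of the two clusters. On the first subspace it acts as the scalar
$$1+N_l\,p_{kl}(N_k)=\frac{(2N_k-N_l)\big[(1+c_\alpha^2)N_k-(1-c_\alpha c_\beta)N_l\big]}{2(d_{kl}^2+c_\alpha^2N_k^2)}.$$
On the second it acts in the same way, with $k$ and $l$ exchanged. Since $(1-c_\alpha c_\beta)/(1+c_\alpha^2)=\varrho$, positivity of these scalars is the first inequality in (9).

On the third subspace, $W_{kl}$ acts as
$$\mathbb I+\frac1{2d_{kl}}\begin{pmatrix}N_l(1+c_\alpha c_\beta)&-N_l(1-c_\alpha c_\beta)\\ N_k(1-c_\alpha c_\beta)&-N_k(1+c_\alpha c_\beta)\end{pmatrix}.$$
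The trace and determinant of this matrix are
$$\frac{3-c_\alpha c_\beta}{2}\qquad\text{and}\qquad\frac{d_{kl}^2-c_\alpha c_\beta(N_k^2+N_l^2)}{2d_{kl}^2}.$$
If the determinant is positive, then $c_\alpha c_\beta<1$, so the trace is positive and both eigenvalues have positive real part. If it is negative, the eigenvalues are real and have opposite signs. This gives the second inequality in (9).

These computations also show that (H3) and (H4) hold when equalities are excluded. Corollary 1 now follows from Theorem 1. ∎

## III. Frequency clusters in the presence of a stability island

In this section, we prove Theorem 2. Let $r_{kl}$ be the row sum of $A_{kl}$. We take $\Omega_k$ and $\Delta_{kl}=\sigma d_{kl}\sin\beta$ at $\alpha=\pi/2$.

**The torus.** The subspace $\mathcal S$ on which $\phi_i=\theta_k$ and $\kappa_{ij}=\kappa_{kl}$ for $i\in\mathcal C_k$, $j\in\mathcal C_l$ is invariant. On $\mathcal S$, system (8) is a network of $M$ nodes with link strengths $r_{kl}$, in which each node forms one cluster.

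At $\alpha=\pi/2$, this small network satisfies (H1)–(H4). Its Laplacians are zero $1\times1$ matrices, and its pair matrices are the restrictions of the $W^0_{kl}$ to vectors that are constant on clusters. Moreover,
$$\sin(\theta+\alpha)=\cos\theta+\gamma\epsilon\sin\theta+O(\epsilon^2).$$
The term $\gamma\epsilon\sin\theta$ vanishes inside clusters and is multiplied by $z$ between clusters. The dependence of $\alpha$ on $\epsilon$ therefore changes only the $O_2$ terms in (S3).

So the proof in Sec. I applies. It gives a torus $\mathcal T_\epsilon\subset\mathcal S$, which is exponentially stable within $\mathcal S$ if the restricted pair matrices have their spectra in the right half-plane, and unstable otherwise.

On $\mathcal T_\epsilon$ we have $\kappa_{kk}=-\sin\beta$. By (S4), also $z_1=O(\epsilon)$ and $\dot z_1=O(\epsilon^2)$. Hence, for $k\ne l$,

$$\kappa_{kl}=\epsilon\Big(\frac{\cos(\theta_{kl}+\beta)}{\Delta_{kl}}+b_{kl}\Big),\qquad b=O(1),\quad\dot b=O(\epsilon),\quad\dot\theta=\Omega+O(\epsilon).\tag{S15}$$

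The first equation defines $b$ as a smooth function on $\mathcal S$.

**The transverse variational equation.** Let $\xi_i$ and $\chi_{ij}$ be the variations of $\phi_i$ and $\kappa_{ij}$. Put
$$y^{kl}_i=\sum_{j\in\mathcal C_l}a_{ij}\chi_{ij},\qquad\mathcal L_{kl}\xi=r_{kl}\xi^k-A_{kl}\xi^l,\qquad Y=(y^{kl})_{k\ne l}.$$
To describe the directions transverse to $\mathcal S$, we take $\xi^k$ and $y^{kl}$ modulo constant vectors. If $r_{kl}=0$, we omit $y^{kl}$. This removes only eigenvalues $1$ from $W^0_{kl}$.

Along a solution on $\mathcal T_\epsilon$,

$$\begin{aligned}\dot\xi^k&=\frac\epsilon{\mu_c}L_k\xi^k-\sigma\sin\alpha\,y^{kk}-\sigma\sum_{l\ne k}\big[\kappa_{kl}\cos(\theta_{kl}+\alpha)\,\mathcal L_{kl}\xi+\sin(\theta_{kl}+\alpha)\,y^{kl}\big],\\ \dot y^{kl}&=-\epsilon\big[y^{kl}+\cos(\theta_{kl}+\beta)\,\mathcal L_{kl}\xi\big],\end{aligned}\tag{S16}$$

where the second line includes $l=k$. The remaining transverse variables are $\chi'_{ij}=\chi_{ij}-y_i^{kl}/r_{kl}$. They do not enter (S16), and they satisfy

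$$\dot\chi'_{ij}=-\epsilon\chi'_{ij}-\epsilon\cos(\theta_{kl}+\beta)\big[(A_{kl}\xi^l)_i/r_{kl}-\xi_j\big].\tag{S17}$$

The bracket depends only on $\xi^l$ modulo constants.

Introduce $\zeta^k$ and $\psi^k$ by
$$\zeta^k=\xi^k+\sigma\sum_{l\ne k}\frac{\sin\theta_{kl}}{\Delta_{kl}}\,y^{kl},\qquad\sqrt\epsilon\,\psi^k=y^{kk}+\epsilon\sigma\cos\beta\sum_{l\ne k}\frac{\cos\theta_{kl}}{\Delta_{kl}^2}\,L_ky^{kl}.$$
We use (S15) and $\cos(\theta_{kl}+\alpha)=-\sin\theta_{kl}+O(\epsilon)$. In $\dot\zeta^k$, the terms $\sigma\cos\theta_{kl}\,y^{kl}$ cancel, and so do the terms $\epsilon\sigma\Delta_{kl}^{-1}\sin\theta_{kl}\cos(\theta_{kl}+\beta)\,\mathcal L_{kl}\xi$. In $\dot\psi^k$, the terms of order $\sqrt\epsilon$ that contain $Y$ cancel. With $n=(\zeta,\psi,Y)$, what remains is

$$\begin{aligned}\dot\zeta^k&=\frac\epsilon{\mu_c}L_k\zeta^k-\sqrt\epsilon\,\sigma\psi^k+\epsilon\sigma\sum_{l\ne k}b_{kl}\sin\theta_{kl}\,\mathcal L_{kl}\zeta+O(\epsilon)Y+O(\epsilon^{3/2})n,\\ \dot\psi^k&=-\sqrt\epsilon\cos\beta\,L_k\zeta^k-\epsilon\psi^k+O(\epsilon^{3/2})n,\\ \dot Y&=-\epsilon W^0Y+\epsilon\,\Xi_0(\theta)\,n.\end{aligned}\tag{S18}$$

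Here $W^0$ is the direct sum of the maps induced by the $W^0_{kl}$ modulo constants.

To obtain the last line, express $\xi$ through $\zeta$ and $Y$ in (S16). The constant part follows from
$$-\frac{\sigma}{\Delta_{kl}}\big\langle\cos(\theta_{kl}+\beta)\sin\theta_{kl}\big\rangle=\frac1{2d_{kl}}.$$
The rest, $\Xi_0$, is a trigonometric polynomial of mean zero. Its harmonics have the forms $\pm\theta_{kl}$ and $\pm\theta_{kl}\pm\theta_{km}$, so they are nonresonant.

Collect $\epsilon\Xi_0n$ and the terms containing $b_{kl}$ into $\epsilon\,\Xi(\theta,b)\,n$. The matrix $\Xi$ has mean zero in $\theta$. By (S15), the substitution $n=(\mathbb I+\epsilon\widehat\Xi)\,n'$ removes it, at the cost of further terms $O(\epsilon^{3/2})n'$. We drop the prime.

Up to terms $O(\epsilon^{3/2})n$, we now have $\dot Y=-\epsilon W^0Y$. The variable $Y$ drives $(\zeta,\psi)$ through coefficients of order $\epsilon$. Since $L_k$ is symmetric, the remaining part splits into the blocks
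$$\begin{pmatrix}\epsilon\mu/\mu_c&-\sqrt\epsilon\,\sigma\\ \sqrt\epsilon\,\mu|\cos\beta|&-\epsilon\end{pmatrix},$$
one for each eigenvalue $\mu>0$ of each $L_k$.

Divided by $\sqrt\epsilon$, such a block converges to a matrix with the simple eigenvalues $\pm\mathrm i\sqrt{\sigma\mu|\cos\beta|}$. It can therefore be brought into real canonical form by a matrix that is bounded, together with its inverse, as $\epsilon\to0$. In that form it is a skew-symmetric matrix plus
$$\frac\epsilon2\Big(\frac\mu{\mu_c}-1\Big)\mathbb I.$$

**A Lyapunov form.** Since $W^0$ has no eigenvalue on the imaginary axis, there is a quadratic form $V_0$ with $\dot V_0\ge\epsilon|Y|^2$ along $\dot Y=-\epsilon W^0Y$. It is negative definite if the spectrum of $W^0$ lies in the right half-plane, and it takes positive values otherwise.

Let $V$ be a large fixed multiple of $V_0$, plus the squared norms of the $2\times2$ blocks in canonical coordinates, each taken with the sign of $\mu-\mu_c$. The large multiple absorbs the driving terms $O(\epsilon)Y$. For small $\epsilon$, the terms $O(\epsilon^{3/2})n$ are absorbed as well. Thus $\dot V\ge c\epsilon|n|^2$ with $c>0$.

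Now fix such an $\epsilon$. By (S17), we can subtract a small multiple of $|\chi'|^2$ from $V$ so that $\dot V$ is positive definite in all transverse variables. From here on, $n$ includes $\chi'$.

The coefficients of $V$ are smooth functions on $\mathcal S$ near $\mathcal T_\epsilon$. Because $\mathcal S$ is invariant, the nonlinear terms contribute $O(|n|^3)$ to $\dot V$. By compactness, $\dot V\ge c'|n|^2$ holds for the nonlinear system on a neighborhood of $\mathcal T_\epsilon$, with $c'>0$.

If some $\mu$ exceeds $\mu_c$, or if $W^0$ has an eigenvalue with negative real part, then $V$ is positive at points arbitrarily close to $\mathcal T_\epsilon$. From such a point, $V$ grows exponentially until the solution leaves the neighborhood. The torus is then unstable. It is also unstable if it is unstable within $\mathcal S$.

In the remaining case, $V$ is negative definite and $\mathcal T_\epsilon$ is exponentially stable within $\mathcal S$. Let $\rho$ be the distance from $\mathcal T_\epsilon$ of the projection of a point onto $\mathcal S$. For a suitable time $T$ and all points close enough to $\mathcal T_\epsilon$,
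$$|n(T)|\le\tfrac12|n(0)|,\qquad\rho(T)\le\tfrac12\rho(0)+C'|n(0)|,$$
where $C'$ comes from a Lipschitz bound for the time-$T$ map. So this map contracts $\rho+4C'|n|$ by the factor $3/4$, and the torus is exponentially stable.

The spectrum of $W_{kl}^0$ is the union of its spectra on constant vectors and modulo constant vectors. The two cases are therefore exactly those of Theorem 2. ∎

## IV. Hierarchy of cluster sizes and the cluster parameter

In this section, we prove Corollary 2 and the bounds on $R_C$. For global coupling, the nonzero eigenvalue of $L_k$ is $N_k$, and $\mu_c=N\sigma_c/\sigma$. This gives the first condition in (11).

Setting $c_\alpha=0$ in Sec. II shows that $W^0_{kl}$ has the eigenvalues
$$1,\qquad\frac12,\qquad\frac{2N_k-N_l}{2(N_k-N_l)},\qquad\frac{N_k-2N_l}{2(N_k-N_l)}.$$
For $N_k>N_l$, all four are positive exactly when $N_l<N_k/2$. Hence Theorem 2 gives (11). Summing the geometric series gives $N<(2-2^{1-M})N_1$, and (12) follows.

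Conversely, let $\sigma/\sigma_c<2-2^{1-M}$, and put $n_k=N_k/N$. Fractions whose ratios $n_{k+1}/n_k$ are slightly below $1/2$ satisfy (11). So (11) defines a nonempty open subset of the simplex. The resonances lie on finitely many hyperplanes. Choose a small closed ball in the open set that avoids them. For every large $N$, this ball contains a vector of fractions $N_k/N$ with all $N_k\ge2$.

It remains to show that the bound on $\epsilon$ does not depend on $N$. Fixing $\beta$, $\gamma$ and $\sigma/\sigma_c$ fixes $\sigma N$. The system on $\mathcal S$ then depends only on the fractions $n_k$. Modulo constants, every $A_{kl}$ acts as zero. In the variables $\xi^k$ and $y^{kl}/N$, system (S16) therefore consists, for each $k$, of $N_k-1$ copies of one $(M+1)$-dimensional system. That system also depends only on the fractions.

All restrictions on $\epsilon$ in Secs. I and III come from these systems of fixed dimension. On the chosen ball, their coefficients are smooth in the fractions, the relevant divisors $\nu\cdot\Omega$ stay away from zero, and so do the numbers $N_k/\mu_c-1$ and the eigenvalues of the $W^0_{kl}$. One bound on $\epsilon$ therefore serves for the whole ball.

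Finally, on a stable torus $R_C=\sum_kn_k^2\le n_1<\sigma_c/\sigma$. For the lower bound, put $t_k=\sum_{j\ge k}n_j$. By (11), $t_k<2n_k$, so
$$t_k^2-t_{k+1}^2=n_k(2t_k-n_k)<3n_k^2.$$
Summing over $k$ gives $1<3R_C$. ∎
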